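\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}

\title{A Short Proof of the One-Step Early Stopping Bound
using a Penalized Rademacher Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

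\begin{document}
\maketitle

\begin{abstract}
Martin Xavier, Chamoin, Jerray and Fribourg have bounded the population
loss of a neural network (NN) whose training is halted after one gradient
step. We give a short proof of their result, with the same constants. The
empirical loss is read off from one symmetric matrix, without following the
rotation of its eigenvectors. The generalization loss is bounded by
completing a square in a penalized Rademacher average. The only result that
we quote is McDiarmid's inequality. The bound obtained is slightly sharper,
and the learning rate and the range of the error may depend on the sample.
\end{abstract}

\section{Introduction}
An NN that replaces a model predictive controller is trained on a finite
sample $S$, but it is used on new data from the underlying
distribution~$\D$. A guarantee for such a network must therefore concern
its population loss $L_{\D}$, and not only its empirical loss $L_S$.

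In~\cite{source}, such a guarantee is given after one step of gradient
descent (GD), in terms of the neural tangent kernel (NTK). It has two parts.
Theorem~3 of~\cite{source} states that a certain overapproximation of the
loss changes by at most an explicit amount: $\omega_1-\omega_0\le\Delta_1$.
Theorem~4 concludes that, with probability at least $1-\delta$,
\[
L_{\D}\le\Omega_1+3M_1^2\sqrt{\frac{\log(2/\delta)}{2n}},
\qquad \Omega_1=\omega_0+\Delta_1 .
\]
We prove both parts (Theorems~\ref{th:gap} and~\ref{th:final}) without
using any result of~\cite{source}.

\subsection*{Comparison with related work}
The proof in~\cite{source} goes through four propositions and two auxiliary
theorems. For $L_S$, it replaces the NTK matrix by a rank-one abstraction,
reduces to dimension two, and estimates the effect of a rotation of the
leading eigenvector. None of this is needed: one step involves one matrix,
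so the usual expansion in its eigenbasis (as in~\cite{Arora}) is enough.

For $L_{\D}-L_S$, the proof in~\cite{source} quotes a bound for a fixed
class of functions \cite[Theorem~11.3]{Mohri}, estimates the Rademacher
complexity of a ball of weights, and bounds the radius of that ball. The
radius depends on $S$, and in general so does $M_1$, which the quoted bound
does not allow. Here these three steps are replaced by
Proposition~\ref{prop:gen}, which is proved in full. It holds for all
weights at once, so no class has to be selected and no union bound is needed.

The related paper~\cite{ACC}, which we know from its abstract and
from~\cite{Hoang}, proposes two stopping rules. The paper~\cite{Hoang}
treats linear models under gradient flow, with the absolute error as loss.
We know of no other proof of the theorems of~\cite{source}.

Our tools are not new. Contraction in the presence of an additive term, and
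its combination with convex duality, come from Meir and Zhang~\cite{MZ}.
Penalized (``offset'') Rademacher averages are studied in~\cite{LRS,FRS}.
The distance from initialization serves as a complexity measure
in~\cite{Arora,NK,LX}, among others. What we add is a normalization that
accommodates a sample-dependent $M_1$, and the observation that after one
GD step the quadratic penalty is at most the $1$-norm term
of~\cite{source}.

\section{Preliminaries}
\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the
$1$-norm. Weight matrices are treated as vectors of $\R^{dm}$. We put
$V_-=\max(-V,0)$. The variables $\epsilon_1,\dots,\epsilon_n$ are
independent uniform signs, independent of the sample.

\subsection{Gradient descent and empirical loss}
The setting is that of~\cite{source}. The network is
\[
f(\bW,\bx)=\frac1\mu\sum_{r=1}^m a_r\,\zeta(\bw_r^\top\bx),
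\]
where $\bW=(\bw_1,\dots,\bw_m)$, $\mu>0$, $a_r\in\{-1,1\}$, and $\zeta$ is
$1$-Lipschitz with $\zeta(0)=0$. The sample $S$ consists of $n$ independent
points $z_i=(\bx_i,y_i)$ with law $\D$ on $\mathcal X\times\mathcal Y$,
where $\|\bx\|=1$ and $|y|\le m/\mu$. The signs $a_r$ and the initial
weights $\bW_0$ are drawn independently of $S$, and we condition on them.
(For a warm start, see Remark~\ref{rk:warm}.) The losses $L_{\D}(\bW)$ and
$L_S(\bW)$ are the means of $(f(\bW,\bx)-y)^2$ under $\D$ and over $S$.

Let $\bv_k=(f(\bW_k,\bx_i)-y_i)_{i\le n}$ be the training error vector after
$k$ steps. Let $\bJ$ be the matrix with rows
$\partial f(\bW_0,\bx_i)/\partial\bW$, where $\zeta'$ is given a value in
$[-1,1]$ at any point of non-differentiability. The first GD step and the
NTK matrix are
\[
\bW_1=\bW_0-\eta\bJ^\top\bv_0,\qquad \bH=\bJ\bJ^\top .
\]
Let $\lambda_1$ be the largest eigenvalue of $\bH$, with unit eigenvector
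$\bu_1$. The learning rate is $\eta=\beta/\lambda_1^-$, where
$\beta\in(0,1)$ and $0<\lambda_1^-\le\lambda_1$. Finally, $M_1$ is any
number, possibly depending on $S$, such that
\begin{equation}\label{eq:M1}
|f(\bW_k,\bx)-y|\le M_1\ \text{ on }\mathcal X\times\mathcal Y,
\quad k=0,1.
\end{equation}

The analysis of~\cite{source} rests on two premises:
\begin{gather}
\bv_1=(\bI_n-\eta\bH)\bv_0,\tag{P1}\label{P1}\\
\eta\lambda_1\le1.\tag{P2}\label{P2}
\end{gather}
The first is the error dynamics adopted there as Equation~(7). The second is
the non-negativity of the eigenvalues of $\bI_n-\eta\bH$, which is taken for
granted in the proof of Proposition~4 there. We make them explicit because
the bound on $L_{\D}$ is false if either one is removed
(Example~\ref{ex:1}).

\subsection{Rademacher averages and generalization loss}
We use McDiarmid's inequality~\cite{McD} in the following form. If a function
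$Z$ of $n$ independent variables changes by at most $1/n$ when one variable
is changed, then $\Pr(Z>\E Z+u/\sqrt n)\le e^{-2u^2}$ for all $u>0$. We also
use the contraction principle.

\begin{lemma}[cf.~\cite{MZ}]\label{lem:con}
Let $c,\varphi_i,\psi_i$ be real functions on a nonempty set, with
$|\varphi_i(\xi)-\varphi_i(\xi')|\le|\psi_i(\xi)-\psi_i(\xi')|$ for all
$i,\xi,\xi'$. Then
\[
\E\sup\Big\{\sum_i\epsilon_i\varphi_i-c\Big\}
\le\E\sup\Big\{\sum_i\epsilon_i\psi_i-c\Big\}.
\]
\end{lemma}
\begin{proof}
Fix all signs but $\epsilon_i$, and absorb their terms into $c$. The mean
over $\epsilon_i$ is then
\[
\tfrac12\sup_{\xi,\xi'}
\big\{|\varphi_i(\xi)-\varphi_i(\xi')|-c(\xi)-c(\xi')\big\},
\]
which cannot decrease when $\psi_i$ replaces $\varphi_i$. Do this for each
$i$ in turn.
\end{proof}

With suprema taken over $\mathcal X\times\mathcal Y$, let
\begin{align*}
M_0&=\sup|f(\bW_0,\bx)-y|,\\
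M(\bW)&=\max\big\{M_0,\ \sup|f(\bW,\bx)-y|\big\},\\
s(\bW)&=\frac{\sqrt m}{\mu}\,\|\bW-\bW_0\|.
\end{align*}
These definitions do not involve $S$. We suppose $M_0>0$, since otherwise
$\bW_1=\bW_0$ has zero loss. By the Lipschitz and Cauchy--Schwarz
inequalities, $|f(\bW,\bx)-f(\bW_0,\bx)|\le s(\bW)$. Hence
\begin{equation}\label{eq:range}
0\le M(\bW)-M_0\le s(\bW).
\end{equation}

\begin{proposition}\label{prop:gen}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\bW$
satisfies
\begin{align*}
L_{\D}(\bW)-L_S(\bW)\le{}&\frac{8M(\bW)\,s(\bW)^2}{M_0\sqrt n}\\
&+3M(\bW)^2\sqrt{\frac{\log(2/\delta)}{2n}}.
\end{align*}
\end{proposition}
\noindent The proof is in Section~\ref{app:gen}.

\subsection{Sketch of the proof}
We first observe that $\Omega_1$ is exactly $\omega_1$, which is the sum of
an empirical term and a generalization term. The spectrum of
$\bI_n-\eta\bH$ accounts for the former. Proposition~\ref{prop:gen},
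evaluated at $\bW_1$, accounts for the latter.

\section{The Population Loss after the First GD Step}
Let $A$ and $B$ be the norms of the components of $\bv_0$ along $\bu_1$ and
orthogonal to $\bu_1$, so that $\|\bv_0\|^2=A^2+B^2$. As in~\cite{source},
the definition of $\gamma_1$ below requires $A>0$.

\begin{definition}[the quantities of~\cite{source}]
For $\alpha,\sigma\ge0$, let
\begin{align*}
\nu_0&=\frac{8mM_1}{\mu\sqrt n}\max_r\|\bw_{0,r}\|,\\
\nu_1&=\nu_0+\frac{8mM_1\eta\|\bv_0\|_1}{\mu^2\sqrt n},\\
\omega_0&=(A^2+B^2)/n+\nu_0,\\
\omega_1&=\big((1-\beta)^2(1+\alpha)^2A^2+(B+\sigma A)^2\big)/n+\nu_1,\\
\gamma_1&=\frac{4m\sqrt n\,M_1\|\bv_0\|_1}{\mu^2(1+\alpha)^2\lambda_1^-A^2},\\
D_1&=(2\alpha+\alpha^2+\sigma^2)A^2+2\sigma AB,\\
\Delta_1&=-\frac{2A^2}{n}\,\beta\Big(1-\gamma_1-\frac\beta2\Big)(1+\alpha)^2
+\frac{D_1}{n},
\end{align*}
and $\Omega_1=\omega_0+\Delta_1$. Here $\bw_{0,r}$ is the $r$-th column of
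$\bW_0$.
\end{definition}

In~\cite{source}, $\alpha$ and $\sigma$ are particular non-negative numbers
that measure the rotation of $\bu_1$. Our results hold for any values.

\begin{theorem}[cf.\ Theorem 3 of~\cite{source}]\label{th:gap}
For every $\beta\in(0,1)$, we have $\omega_1-\omega_0=\Delta_1$, that is,
$\Omega_1=\omega_1$.
\end{theorem}
\begin{proof}
Put $Q=(1+\alpha)^2A^2$. Then $n(\nu_1-\nu_0)=2\beta\gamma_1Q$ and
$D_1=Q+(B+\sigma A)^2-A^2-B^2$. Therefore
\[
n(\omega_1-\omega_0)=\big((1-\beta)^2-1+2\beta\gamma_1\big)Q+D_1,
\]
which is $n\Delta_1$.
\end{proof}

\begin{theorem}[cf.\ Theorem 4 of~\cite{source}]\label{th:final}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, for every
$\beta\in(0,1)$ and $M_1$ for which \eqref{eq:M1}, \eqref{P1} and \eqref{P2}
hold,
\begin{multline*}
L_{\D}(\bW_1)-3M_1^2\sqrt{\frac{\log(2/\delta)}{2n}}\\
\le\frac{(1-\beta)^2A^2+B^2}{n}+\nu_1-\nu_0\ \le\ \Omega_1 .
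\end{multline*}
\end{theorem}
\begin{proof}
By \eqref{P2}, the symmetric matrix $\bI_n-\eta\bH$ has all its eigenvalues
in $[0,1]$. The one attached to $\bu_1$ is $1-\eta\lambda_1\le1-\beta$. So
\eqref{P1} gives
\begin{equation}\label{eq:LS}
nL_S(\bW_1)=\|\bv_1\|^2\le(1-\beta)^2A^2+B^2 .
\end{equation}
By \eqref{P2} again, and since the entries of $\bv_0$ lie in $[-M_0,M_0]$,
\[
\|\bW_1-\bW_0\|^2=\eta^2\bv_0^\top\bH\bv_0
\le\eta\|\bv_0\|^2\le\eta M_0\|\bv_0\|_1 .
\]
As $M(\bW_1)\le M_1$, the first term of the bound in
Proposition~\ref{prop:gen} is thus at most $\nu_1-\nu_0$ at $\bW=\bW_1$.
With \eqref{eq:LS}, this proves the first inequality. The second holds
because $\Omega_1=\omega_1$ and $\alpha,\sigma,\nu_0\ge0$.
\end{proof}

\begin{remark}
The middle expression in Theorem~\ref{th:final} is $\Omega_1$ with
$\alpha=\sigma=\nu_0=0$. The three corrections that~\cite{source} regards as
negligible can therefore be deleted. We have used neither the smallness of
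$\bW_0$ nor the condition $\gamma_1<1-\beta/2$, whose role is to make the
first term of $\Delta_1$ negative. If $M_1$ is a Monte Carlo estimate that
satisfies \eqref{eq:M1} with probability $1-\varepsilon$, the confidence
becomes $1-\delta-\varepsilon$.
\end{remark}

\begin{remark}\label{rk:e}
For a nonlinear activation, \eqref{P1} is in general only a linearization.
It is used in \eqref{eq:LS} alone. Without it, put
$\be=\bv_1-(\bI_n-\eta\bH)\bv_0$. By the triangle inequality,
Theorem~\ref{th:final} remains true once the computable quantity
$(2\|\bv_0\|+\|\be\|)\|\be\|/n$ is added to both upper bounds.
\end{remark}

\begin{remark}\label{rk:warm}
A footnote of~\cite{source} suggests a warm-up phase, after which $\bW_0$
may depend on $S$. Section~\ref{app:warm} proves the bound by $\Omega_1$ for
this variant when $M_1$ is fixed in advance, as \cite[Theorem~11.3]{Mohri}
also requires. We make no claim when $\bW_0$ and $M_1$ both depend on $S$.
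\end{remark}

\begin{example}\label{ex:1}
We show that neither premise can be omitted. Take $d=m=\mu=a_1=1$,
$\mathcal X=\{1\}$, $\mathcal Y=\{y\}$ with $y=\pm1$, and
$\zeta(t)=\max(t,qt)$ with $0<|q|\le1$ and $\zeta'(0)=1$. Let $\bW_0=1/n$,
$\beta=1/2$ and $M_1=8$. At any weight, the NTK matrix is the all-ones
matrix multiplied by $1$ or $q^2$. So $\lambda_1^-=q^2n$ is a lower bound at
all times, $\bu_1$ does not rotate, $B=0$, and we may take
$\alpha=\sigma=0$. As $n\to\infty$, we have $\gamma_1\to0$, and the bound on
$L_{\D}(\bW_1)$ tends to $1/4$.
\begin{itemize}
\item For $q=y=-1$, \eqref{P2} holds and \eqref{P1} fails. We get
$\bW_1\to-1/2$ and $L_{\D}(\bW_1)\to9/4$.
\item For $q=1/4$ and $y=1$, \eqref{P1} holds and \eqref{P2} fails. We get
$\bW_1=8-7/n$ and $L_{\D}(\bW_1)\to49$.
\end{itemize}
\end{example}

\section{Final Remarks}
The inequality $\eta\lambda_1\le1$ controls both parts of the population
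loss. It prevents the linearized training error from growing in any
eigendirection, and it bounds the squared length of the step by
$\eta M_0\|\bv_0\|_1$. No information on the NTK after the initial time is
needed. Since Proposition~\ref{prop:gen} holds for all weights, it also
applies to later iterates, for which only the empirical loss, the range of
the error and the distance from $\bW_0$ remain to be estimated.

\begin{thebibliography}{99}
\bibitem{source} D. Martin Xavier, L. Chamoin, J. Jerray and L. Fribourg,
``One-step early stopping strategy using neural tangent kernel theory and
Rademacher complexity,'' arXiv:2411.18806, 2024.
\bibitem{Arora} S. Arora, S. S. Du, W. Hu, Z. Li and R. Wang,
``Fine-grained analysis of optimization and generalization for
overparameterized two-layer neural networks,'' ICML, 2019.
\bibitem{Mohri} M. Mohri, A. Rostamizadeh and A. Talwalkar,
\emph{Foundations of Machine Learning}, 2nd ed., MIT Press, 2018.
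\bibitem{ACC} D. Martin Xavier, L. Chamoin and L. Fribourg, ``Early stopping
strategy using neural tangent kernel theory and Rademacher complexity,''
American Control Conference, 2025.
\bibitem{Hoang} D. Hoang, B. Berret, O. Bruneau and L. Fribourg,
``A data-dependent early stopping rule using Rademacher complexity with
$L_1$-norm,'' arXiv:2608.24210, 2026.
\bibitem{MZ} R. Meir and T. Zhang, ``Generalization error bounds for Bayesian
mixture algorithms,'' \emph{J. Mach. Learn. Res.}, vol.~4, pp.~839--860, 2003.
\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan, ``Learning with square
loss: localization through offset Rademacher complexity,''
arXiv:1502.06134, 2015.
\bibitem{FRS} D. J. Foster, A. Rakhlin and K. Sridharan, ``Adaptive online
learning,'' arXiv:1508.05170, 2015.
\bibitem{NK} V. Nagarajan and J. Z. Kolter, ``Generalization in deep
networks: the role of distance from initialization,'' arXiv:1901.01672, 2019.
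\bibitem{LX} Y. Lei and Y. Xie, ``Towards initialization-dependent and
non-vacuous generalization bounds for overparameterized shallow neural
networks,'' arXiv:2604.00505, 2026.
\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in
\emph{Surveys in Combinatorics}, Cambridge Univ. Press, 1989, pp.~148--188.
\end{thebibliography}

\section{Appendix: Proof of Proposition~\ref{prop:gen}}\label{app:gen}
Write $M$ and $s$ for $M(\bW)$ and $s(\bW)$, and let $\kappa=\sqrt n/M_0$.
Define the normalized error and the penalty
\[
g_{\bW}(\bx,y)=\frac{f(\bW,\bx)-y}{M}\in[-1,1],
\qquad p_{\bW}=\frac{2\kappa s^2}{M},
\]
and put
\[
Z=\sup_{\bW}\Big\{\E_{\D}\,g_{\bW}^2-\frac1n\sum_ig_{\bW}(z_i)^2
-\frac4n\,p_{\bW}\Big\}.
\]
By continuity in $\bW$, all suprema here are measurable. Multiplying by
$M^2$, we see that the claim is $Z\le3\sqrt{\log(2/\delta)/(2n)}$ with
probability at least $1-\delta$.

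\emph{Symmetrization.} Let $(z_i')$ be an independent copy of $S$. Then
\begin{align}
n\,\E Z&\le\E\sup_{\bW}\Big\{\sum_i\epsilon_i
\big(g_{\bW}(z_i')^2-g_{\bW}(z_i)^2\big)-4p_{\bW}\Big\}\notag\\
&\le2\,\E\sup_{\bW}\Big\{\sum_i\epsilon_ig_{\bW}(z_i)^2-2p_{\bW}\Big\}\notag\\
&\le4\,\E\sup_{\bW}\Big\{\sum_i\epsilon_ig_{\bW}(z_i)-p_{\bW}\Big\}.
\label{eq:sym}
\end{align}
The first line uses Jensen's inequality and the exchangeability of $z_i$ and
$z_i'$. The second splits the supremum into two halves with the same law.
The third is Lemma~\ref{lem:con}, since squaring is $2$-Lipschitz on
$[-1,1]$.

\emph{Completing the square.} Let $V=\sum_i\epsilon_ig_{\bW_0}(z_i)$ and
\[
F_{\bW}=\sum_i\epsilon_i\big(f(\bW,\bx_i)-f(\bW_0,\bx_i)\big).
\]
Let $X=\sup_{\bW}\{F_{\bW}-\kappa s^2\}$. Taking $\bW=\bW_0$ shows that
$X\ge0$. By \eqref{eq:range},
\[
-(M-M_0)V-\kappa s^2\le sV_--\kappa s^2\le V_-^2/(4\kappa).
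\]
Since $M\ge M_0$, the last expression in braces in \eqref{eq:sym} is
\[
V+\frac{F_{\bW}-(M-M_0)V-2\kappa s^2}{M}
\le V+\frac{X+V_-^2/(4\kappa)}{M_0}.
\]
The variable $V$ is symmetric and $\E V^2\le n$, so $\E V=0$ and
$\E V_-^2\le n/2$. In the variables $\bb_r=(\bw_r-\bw_{0,r})/\mu$, we have
$s^2=m\sum_r\|\bb_r\|^2$, so $X$ is a sum of $m$ suprema, one for each
neuron. As $a_r\zeta$ is $1$-Lipschitz, Lemma~\ref{lem:con} applied to each
of them gives
\begin{align*}
\E X&\le m\,\E\sup_{\bb\in\R^d}
\Big\{\bb^\top\sum_i\epsilon_i\bx_i-\kappa m\|\bb\|^2\Big\}\\
&=\frac1{4\kappa}\,\E\Big\|\sum_i\epsilon_i\bx_i\Big\|^2=\frac n{4\kappa}.
\end{align*}
Therefore
\[
\E Z\le\frac{4}{nM_0}\Big(\frac n{4\kappa}+\frac n{8\kappa}\Big)
=\frac{3}{2\sqrt n}.
\]

\emph{Concentration.} Changing one $z_i$ changes $Z$ by at most $1/n$. Let
$u^2=\frac12\log(1/\delta)$, $u>0$. By McDiarmid's inequality, with
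probability at least $1-\delta$,
\[
\sqrt n\,Z\le\tfrac32+u\le3\sqrt{\tfrac9{32}+u^2}
\le3\sqrt{\tfrac12\log(2/\delta)} .
\]
The middle inequality amounts to $8(u-\frac3{16})^2\ge0$, and the last to
$\frac9{16}\le\log2$.\hfill$\square$

\section{Appendix: The Warm-Start Variant}\label{app:warm}
This section serves only Remark~\ref{rk:warm}. It uses the standard union
bound over radii (see, e.g.,~\cite{Arora}). Fix $M_1>0$ before sampling. Let
$\tau=\sqrt{\frac12\log(2/\delta)}>\frac12$ and
$R(\bW)=\frac m\mu\max_r\|\bw_r\|$. For an integer $j\ge1$, let $Z_j$ be the
supremum over $R(\bW)\le jM_1/4$ of the population mean minus the sample
mean of
\[
\min\{1,(f(\bW,\bx)-y)^2/M_1^2\}.
\]
This loss is $(2/M_1)$-Lipschitz in $f$. Symmetrize as in \eqref{eq:sym},
with no penalty, and apply Lemma~\ref{lem:con} to the loss and then to each
neuron. This gives
\[
\E Z_j\le\frac{4}{nM_1}\cdot\frac{jM_1}{4}\,
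\E\Big\|\sum_i\epsilon_i\bx_i\Big\|\le\frac j{\sqrt n}.
\]
Apply McDiarmid's inequality to $Z_j$ with failure probability
$\delta2^{-j}$. With probability at least $1-\delta$, for all $j$,
\[
\sqrt n\,Z_j\le j+\sqrt{\tau^2+\tfrac{j-1}{2}\log2}\le2(j-1)+3\tau .
\]
Take $j=1+\lfloor4R(\bW_1)/M_1\rfloor$. Under \eqref{eq:M1} the truncation
is inactive at $\bW_1$, so
\[
L_{\D}(\bW_1)-L_S(\bW_1)\le\frac{8M_1R(\bW_1)+3M_1^2\tau}{\sqrt n}.
\]
The GD step moves each $\bw_r$ by at most $\eta\|\bv_0\|_1/\mu$, whence
$8M_1R(\bW_1)/\sqrt n\le\nu_1$. Under \eqref{P1} and \eqref{P2}, Equation
\eqref{eq:LS} and Theorem~\ref{th:gap} now give
$L_{\D}(\bW_1)\le\Omega_1+3M_1^2\tau/\sqrt n$.\hfill$\square$

\end{document}
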